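\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Alg}{\textsc{ProbeOPT}}
\newcommand{\Sub}{\textsc{ProbeEXCHANGE}}

\title{Local Search for Nonparametric Assortment Optimization:\\
An Approximation Scheme Under Tail Bounds on Product Acceptance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study assortment optimization under a capacity or matroid constraint when the choice model is available only through a subroutine that reports the sales and revenue of each offered product. We give a seeded local search and prove that it is a polynomial-time approximation scheme for a nonparametric class of random utility models. In this class, utilities are independent given a latent customer type, and the probability that a product beats the no-purchase option, divided by its mean, obeys fixed upper and lower tail bounds across types. The prices, the number of types and the way the types rank the products are unrestricted. The class contains every distribution over rankings when products are considered independently and customers buy the best product they consider. For mixed logit models whose weights are multiples of arbitrarily dependent variables with one fixed marginal law, the algorithm reaches the exact limit of tractability: unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, an approximation scheme using the subroutine exists if and only if that law has a finite mean and no atom at zero.
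\end{abstract}

\section{Introduction}

A firm that uses a choice model to decide what to offer needs two tools. The first predicts what a given assortment will sell, and the second searches for the assortment with the best prediction. Ideally the second would not have to be redesigned whenever the first is improved. This paper concerns such a model-free method for the problem
\[
\OPT=\max_{M\text{ feasible}}R(M),\qquad R(M)=\sum_{i\in M}p_i\,\PP(i\mid M).
\]
There are $N$ products with prices $p_i\ge0$, and $\PP(i\mid M)$ is the probability that a customer who is offered $M$ buys $i$. The main example of a constraint is a capacity $|M|\le C$.

\citet{FJS} posed this question. Their algorithm, \textsc{GreedyOPT}, enumerates small initial assortments and improves each by greedy additions and exchanges, using only a revenue subroutine. They analyzed it under the multinomial logit (MNL) model and left open what can be guaranteed for richer models. Some restriction is necessary. For a general distribution over rankings, approximation within a factor $N^{1-\varepsilon}$ is NP-hard \citep{AFLS}. Revenue-ordered assortments have guarantees for the unconstrained problem under all such models, but these weaken as prices spread out \citep{BJ}. \citet{Udwani} obtains constant factors for a family that includes the Markov chain model.

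The approximation schemes closest to ours work from an explicit description of the model. \citet{DGZ} give one for mixtures of a constant number of MNL models. \citet{BGPT} give one for the unconstrained problem with independent, finitely supported utilities, and show that this problem is NP-hard even when the no-purchase utility is constant. Another line of work separates the products that a customer considers from the way she ranks them. In the model of \citet{MM}, products are considered independently and all customers share one ranking, and \citet{GL} study its assortment problem. We know of no approximation scheme for this model with an arbitrary distribution over rankings, even when that distribution is given explicitly.

\paragraph{Overview of our approach.}
We keep the architecture of \textsc{GreedyOPT}, an enumerated seed followed by single-product moves, and change the function that guides the moves. Some products in the seed serve as \emph{probes}. For the right seed they form a representative sample of a near-optimal assortment. From the way the probes interact with a candidate assortment we compute a potential, and we show that \emph{every} local minimum of this potential imitates the near-optimal assortment for most customer types.

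The reason is a one-line calculation. Fix a type and a utility level, and let $x$ and $y$ be the expected numbers of products above that level in the candidate and in the target. The potential is approximately an average of $e^{-x}(y-x-1)$, whose derivative as $x$ moves toward $y$ is $-e^{-x}(x-y)^2$. This has the same sign for every type. No cancellation between types can stop the search, and the types never have to be learned. Once the target has been imitated, revenue is nearly additive among its imitations, and a second search maximizes it.

Enumerating a sample of the optimum is the exhaustive sampling method of \citet{AKK}. Guiding local search by an auxiliary function is known as non-oblivious local search \citep{KMSV,FW}. Up to a constant, the expression above is a Bregman divergence, as in the construction of proper scoring rules \citep{Savage}. Our contribution is a potential of this kind that can be evaluated from the sales of feasible assortments, and the analysis of its discrete local minima.

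\paragraph{Guarantees for our algorithm.}
Call a product \emph{acceptable} to a customer if she prefers it to buying nothing. Suppose that utilities are independent given the customer's type, and that acceptance probabilities, relative to their means, have uniformly integrable squares and are rarely close to zero. Theorem~\ref{thm:main} shows that our algorithm is then a polynomial-time approximation scheme (PTAS), under any matroid constraint and with inverse-polynomial errors in the subroutine. Theorem~\ref{thm:rank} applies this to arbitrary distributions over rankings with independent consideration, when either customers buy whenever they consider something, or attention is limited.

For mixed logit models a first moment suffices, and this cannot be improved. Fix the marginal law of the random multipliers of the logit weights, and allow arbitrary dependence and prices. Theorem~\ref{thm:logit} shows that, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, algorithms using the subroutine face exactly three regimes: a PTAS, a constant factor but no PTAS, and no factor $N^{1-\varepsilon}$. The same algorithm attains both positive results.

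\paragraph{Organization.}
Section~\ref{sec:alg} presents the algorithm, Section~\ref{sec:results} states the guarantees, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:end} discusses what remains open.

\section{Description of \Alg}\label{sec:alg}

The feasible assortments are the independent sets of a matroid, given by a feasibility test. We write $M+j$ and $M-j$ for adding and removing a product, and put
\[
d_i=\PP(i\mid\{i\}),\qquad d(M)=\sum_{i\in M}d_i,\qquad r(M)=\sum_{i\in M}p_id_i .
\]
We assume that singletons are feasible and that $d_i>0$. Money is measured so that $\max_ip_id_i=1$. In a random utility model $\PP(i\mid M)\le d_i$, so $1\le\OPT\le N$.

An algorithm sees the instance only through the \emph{subroutine}. Given a feasible $M$ and an integer $n$, it returns $\PP(i\mid M)$ and $p_i\PP(i\mid M)$ for each $i\in M$, with additive error at most $2^{-n}$, at a cost of $n$ time steps. These also determine the no-purchase probability $\PP(0\mid M)$. This is more information than the total revenue used by \textsc{GreedyOPT}. Any revenue predictor that takes the vector of unit revenues as an argument supplies it, by evaluation at the coordinate vectors.

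The algorithm has constant parameters $L\ge1$, $K\ge2$ and $0<\eta<h<\beta<1$. A product is \emph{small} if $d_j\le3\eta/4$. A \emph{seed} is a triple $(A,T,T')$ such that:
\begin{itemize}
\item $A$ is feasible and has at most $s=2L/\eta+20L/h$ products;
\item $T$ and $T'$ are disjoint subsets of $A$, each of size at most $10L/h$, whose members, the \emph{probes}, satisfy $d_i\ge\eta/(2N)$.
\end{itemize}
The \emph{candidates} for a seed are the small products $j\notin A$ for which $A+j$ is feasible. Define
\begin{align}
G(S)&=\PP(0\mid S)+h\sum_{k\in T'}\frac{\PP(k\mid S+k)}{d_k},\label{eq:G}\\
\Phi(S)&=-G(S)-\sum_{j\in S}\bigl[G(S-j)-G(S)\bigr]+h\sum_{i\in T}\frac{G(S)-G(S+i)}{d_i}.\label{eq:Phi}
\end{align}
If $S$ is a set of candidates and $A\cup S$ is feasible, then $\Phi(S)$ involves only feasible assortments.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\Sub

\textbf{Input:} a seed, and a number $c_j$ for each candidate $j$.
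\begin{enumerate}
\item Let $\Gamma(S)=\Phi(S)+\beta\sum_{j\in S}(2d_j-c_j)$, and start with $S=\emptyset$.
\item While some addition, deletion or exchange of one candidate keeps $A\cup S$ feasible and lowers $\Gamma$ by more than $\eta/(2N)$, make the best such move.
\end{enumerate}
\textbf{Output:} $S$.
\end{minipage}}

\medskip
\fbox{\begin{minipage}{0.94\linewidth}
\Alg

For every seed and every power of two $v\in[1,2KN]$:
\begin{enumerate}
\item Run \Sub\ with $c=0$ to obtain $S_1$.
\item For each candidate $j$, let $M_j=A\cup S_1\cup\{j\}$, with one element of $S_1$ removed if this is needed for feasibility. Set $c_j=p_j\PP(j\mid M_j)/v$.
\item Run \Sub\ with these $c_j$ to obtain $S_2$, and record $A\cup S_2$.
\end{enumerate}
\textbf{Output:} the recorded assortment $\hat M$ of largest revenue.
\end{minipage}}
\end{center}

Step 2 is well defined. If $A\cup S_1\cup\{j\}$ is infeasible, it contains a unique circuit, and this circuit meets $S_1$ because $A+j$ is feasible.

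\paragraph{Running-time complexity.}
Since $0\le G\le1+10L$ and $0\le c_j\le1$, we have $|\Gamma|=O(N)$. Each search therefore makes $O(N^2)$ moves. A move examines $O(N^2)$ sets, with $O(N)$ calls for each. In total, \Alg\ makes $O(N^{s+5}\log N)$ calls and runs in polynomial time.

If each reported number has error at most $\zeta$, then $G$ is computed with error $O(N\zeta)$ and $\Gamma$ with error $O(N^2\zeta)$. We take $\zeta=\zeta_0N^{-3}$, with the constant $\zeta_0$ small enough that the error in $\Gamma$ is at most $\eta/(8N)$. Each move then lowers the true $\Gamma$ by at least $\eta/(4N)$, so the bound on calls persists. For small $\zeta_0$ the following statements hold for the \emph{true} values, and they are all that we use about accuracy.
\begin{itemize}
\item Products with $d_j\le\eta/2$ are small, small products have $d_j\le\eta$, and products with $d_i\ge\eta/N$ may be probes.
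\item When a search stops, no permitted move lowers $\Gamma$ by more than $\eta/N$.
\item $R(\hat M)$ is within $\eta$ of the largest recorded revenue.
\end{itemize}

\section{Theoretical guarantees for \Alg}\label{sec:results}

A customer has a random type $\theta$. Given $\theta$, her utilities $U_1,\dots,U_N\in[-\infty,\infty)$ are independent and have no atoms in $(0,\infty)$. They are measured relative to the no-purchase option, so she buys the offered product of largest utility if that utility is positive. Every distribution over rankings has such a representation, with the ranking as the type. Define
\[
a_i(\theta,u)=\PP(U_i>u\mid\theta)\quad(u\ge0),\qquad Y_i=\frac{a_i(\theta,0)}{d_i}.
\]
Thus $Y_i$ is the acceptance probability of product $i$ relative to its mean, and $d(M)$ is the expected number of acceptable products in $M$.

A \emph{mixed logit} model has random weights $W_i\ge0$ and $\PP(i\mid M)=\E[W_i/(1+\sum_{j\in M}W_j)]$. We represent it by $\theta=(W,\tau)$, where $\tau$ is an independent unit exponential variable that encodes the noise in the no-purchase utility, and
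\begin{equation}\label{eq:logit}
a_i(\theta,u)=1-\exp(-\tau W_ie^{-u}).
\end{equation}

Fix a nonincreasing function $\psi:[1,\infty)\to[0,\infty)$ that tends to zero. We use the following conditions, each required for all $i$ and all $t\ge1$.
\begin{itemize}
\item[(A1)] $\E[Y_i^2\one\{Y_i>t\}]\le\psi(t)$.
\item[(A1$'$)] The model is a mixed logit and $\E[Y_i\one\{Y_i>t\}]\le\psi(t)$.
\item[(A2)] $\PP(Y_i<1/t)\le\psi(t)$.
\end{itemize}
Conditions (A1) and (A2) concern one product at a time, and only at the level $u=0$. They restrict neither the dependence among the $Y_i$ nor the way types order acceptable products.

\begin{theorem}\label{thm:main}
Fix $\psi$ and $\varepsilon\in(0,1)$. Consider instances that satisfy \textup{(A1)} or \textup{(A1$'$)}, with arbitrary prices and any matroid constraint.
\begin{enumerate}
\item[(a)] For every $L\ge1$, the other parameters can be chosen, depending only on $\psi,L,\varepsilon$, so that
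\[
R(\hat M)\ge R(O)-\varepsilon\,\OPT\quad\text{for every feasible $O$ with }d(O)\le L.
\]
\item[(b)] The parameters can be chosen, depending only on $\psi,\varepsilon$, so that $R(\hat M)\ge(1-\varepsilon)\OPT$ whenever \textup{(A2)} also holds.
\end{enumerate}
\end{theorem}

Independent utilities with a constant no-purchase utility have $Y_i=1$, so part (b) covers them. It also covers $U_i=m_i+V_i+\xi_i$, where $m_i$ is arbitrary, $V$ is a centered Gaussian vector with bounded variances and any correlations, and the independent noises $\xi_i$ have hazard rates bounded by a constant $\kappa$. Indeed, $a_i(V,0)$ is then within a factor $e^{\kappa|V_i|}$ of $\PP(m_i+\xi_i>0)$. Logistic, Laplace and Student noise are examples.

Choosing prices from finite menus together with the assortment is a matroid constraint on product--price pairs. The theorem applies to it when each pair satisfies the conditions. When the normalized prices are polynomially bounded, Hoeffding's inequality lets us replace the subroutine, with high probability, by the purchases of polynomially many customers.

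Our main application is to rankings. In the \emph{random consideration model}, a customer draws a ranking of the products and the no-purchase option from an arbitrary distribution. She considers product $i$ with probability $\alpha_i$, independently of the other products and of the ranking. She then picks the best among the offered products she considers and the no-purchase option.

\begin{theorem}\label{thm:rank}
Fix $L\ge1$ and $\delta,\varepsilon\in(0,1)$. The following hold in the random consideration model.
\begin{enumerate}
\item[(a)] If the no-purchase option is always ranked last, \Alg\ is a PTAS for all values of the $\alpha_i$.
\item[(b)] If $\sum_{i\in M}\alpha_i\le L$ for all feasible $M$, and each product is ranked above the no-purchase option with probability at least $\delta$, \Alg\ is a PTAS.
\item[(c)] Under a capacity $C$, with $\alpha_i\le L/C$ and an exact subroutine, revenue at least $\OPT-\varepsilon\max_ip_i$ can be obtained in polynomial time with no condition on the rankings.
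\end{enumerate}
\end{theorem}

Greedy search on revenue itself has no constant guarantee here, even with one ranking and any fixed initial size $s_0$. Rank $C$ decoys (price $2$, $\alpha=C^{-2}$) above one blocker (price $1$, $\alpha=1$), and the blocker above $C$ premium products (price $H$, $\alpha=1/C$), with no purchase last. Let $C>(s_0+1)H+2$. An assortment without the blocker and with at most $s_0+1$ premium products earns less than $1$. So the best first move brings in the blocker if it is absent, and every later improving addition or exchange keeps it and brings in a decoy. The search earns at most $2$, whereas the premium products together earn at least $(1-1/e)H$.

Finally, we show that conditions on both tails are needed. Let $F$ be a probability law on $[0,\infty)$ that is not concentrated at zero. Let $\mathcal L(F)$ be the class of capacitated mixed logit instances with $W_i=w_iZ_i$, where each $Z_i$ has law $F$. The constants $w_i>0$, the prices and the joint law of the $Z_i$ are arbitrary. A point mass $F$ gives the MNL model.

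\begin{theorem}\label{thm:logit}
Consider deterministic algorithms for $\mathcal L(F)$ that access the instance through the subroutine and run in time polynomial in $N$. For the negative statements, assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.
\begin{enumerate}
\item[(a)] If $F$ has a finite mean and no atom at zero, \Alg\ is a PTAS.
\item[(b)] If $F$ has a finite mean and an atom at zero, \Alg\ achieves a constant factor depending on $F$, and there is no PTAS.
\item[(c)] If $F$ has an infinite mean, then for every $\varepsilon>0$ no algorithm guarantees revenue $\OPT/N^{1-\varepsilon}$.
\end{enumerate}
\end{theorem}

\section{Proofs of the main results}\label{sec:proofs}

Fix $\psi$, $L$ and an instance satisfying (A1) or (A1$'$). If both hold, work with either one. Put
\[
L_1=1+10L,\qquad \chi(t)=\psi(t)+10L\sqrt{(1+\psi(1))\psi(t)},\qquad \omega(y)=\inf_{t\ge1}\bigl(ty+\chi(t)\bigr).
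\]
The function $\omega$ is nondecreasing, $\omega(y)\ge y$, and $\omega(y)\to0$ as $y\to0$. Choose $K\ge2$ with $\omega(2/K)\le1/2$.

All error bounds below depend only on $\psi,L,\beta,h,\eta$, and never on the instance. We choose $\beta$ small, then $h$ small given $\beta$, then $\eta$ small given both. Accordingly, $\rho$ denotes any bound with $\lim_{h\to0}\limsup_{\eta\to0}\rho=0$ for each fixed $\beta$. We write $o(1)$ for any bound that vanishes under $\lim_{\beta\to0}\limsup_{h\to0}\limsup_{\eta\to0}$. In particular, $\rho/\beta=o(1)$.

The probes in $T'$ select the utility levels at which assortments are compared. Define a measure on pairs $(\theta,u)$ by
\[
\int f\,d\mu=\E f(\theta,0)+h\sum_{k\in T'}\frac{\E[f(\theta,U_k)\one\{U_k>0\}]}{d_k}.
\]
Call $T'$ \emph{admissible} if $h|T'|\le10L$ in case (A1), and if $T'=\emptyset$ in case (A1$'$). The total mass of $\mu$ is then at most $L_1$. The empty set is always admissible, so the next proposition also applies to ordinary expectations at level zero.

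\begin{proposition}\label{prop:ui}
Let $T'$ be admissible. For every product $j$, every $t\ge1$ and every measurable $X$ with values in $[0,1]$,
\[
\int Y_j\one\{Y_j>t\}\,d\mu\le\chi(t),\qquad \int a_jX\,d\mu\le d_j\,\omega\Bigl(\int X\,d\mu\Bigr).
\]
\end{proposition}

\begin{proof}
The $\theta$-marginal of $\mu$ has density $1+h\sum_{k\in T'}Y_k$ with respect to the law of $\theta$. The term $1$ contributes at most $\psi(t)$ to the first integral. Under (A1) we have $\E Y_k^2\le1+\psi(1)$, and the Cauchy--Schwarz inequality bounds the other terms by $\chi(t)-\psi(t)$. The second claim follows from $a_jX\le d_j(tX+Y_j\one\{Y_j>t\})$.
\end{proof}

Put $B=\omega(L_1)$ and $\eta'=\omega(B\eta)$, so that $\eta'\to0$ as $\eta\to0$. Taking $X=1$ and then $X=a_i$ gives
\begin{equation}\label{eq:pairs}
\int a_j\,d\mu\le Bd_j,\qquad \int a_ia_j\,d\mu\le\eta'd_j\quad\text{for small $i$, including $i=j$.}
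\end{equation}

The next proposition is what allows prices to be arbitrary.

\begin{proposition}\label{prop:rev}
\textup{(i)} Every feasible $M$ has a subset $M'$ with $R(M')\ge r(M)/(K(1+d(M)))$. In particular, $r(M)\le K(1+d(M))\OPT$.

\textup{(ii)} List an optimal assortment in order of decreasing price. If $O$ is a nonempty prefix whose lowest price is $p$, then $\OPT\le R(O)+p\,\PP(0\mid O)$.
\end{proposition}

\begin{proof}
(i) Keep each product of $M$ independently with probability $z=2/(K(1+d(M)))$. Product $i$ is bought if it is kept, it is acceptable, and no other kept product is acceptable. By Proposition~\ref{prop:ui}, this has probability at least
\[
z\,\E\Bigl[a_i(\theta,0)\Bigl(1-\min\Bigl\{1,z\sum_{j\in M}a_j(\theta,0)\Bigr\}\Bigr)\Bigr]\ge zd_i\bigl(1-\omega(2/K)\bigr)\ge zd_i/2 .
\]
So the expected revenue of the random subset is at least $z\,r(M)/2$.

(ii) Extend $O$ to the optimal assortment. A customer who bought from $O$ either keeps her choice or switches to a product that costs no more. Any other customer pays at most $p$.
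\end{proof}

Now fix a feasible $O$ with $d(O)\le L$. For a set $S$, define the following functions of $(\theta,u)$:
\[
\Lambda_S=\sum_{j\in S}a_j,\qquad \hat\Lambda_S=h\sum_{j\in S}\frac{a_j}{d_j}.
\]
For fixed $\theta$, both are continuous and nonincreasing in $u$ and tend to zero. Write $\|f\|=\sup_{u\ge0}|f(\theta,u)|$, which is a function of $\theta$.

\begin{proposition}\label{prop:seed}
There is a seed $(A,T,T')$ with $A\subseteq O$ and $T'$ admissible, such that $Q=O\setminus A$ consists of candidates and
\[
\int|\hat\Lambda_T-\Lambda_Q|\,d\mu\le\rho .
\]
In case \textup{(A1)}, it also satisfies $\E\|\hat\Lambda_{T'}-\Lambda_Q\|\le\rho$.
\end{proposition}

\begin{proof}
Let $O'$ be the set of small products in $O$. Put each $j\in O'$ into $T$ independently with probability $d_j/h$. In case (A1), draw $T'$ independently in the same way. Otherwise let $T'=\emptyset$.

Fix $\theta$, and put $t=h^{-1/8}$ and $g=\lceil h^{-1/4}\rceil$. Consider first the products with $Y_j\le t$. Their part of $\Lambda_{O'}$ is at most $tL$. At each level $u$, their part of $\hat\Lambda_T$ is an unbiased estimate of it, with variance at most $ht^2L$. Choose $g$ levels, starting with zero, that divide its decrease into $g$ equal steps. By monotonicity, the largest error over all levels is at most $tL/g$ plus the sum of the errors at the chosen levels. Its expectation is therefore at most $tL/g+gt\sqrt{hL}\le3Lh^{1/8}$.

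For the remaining products, bound both sums by their values at $u=0$. This gives
\[
\E_T\|\hat\Lambda_T-\Lambda_{O'}\|\le3Lh^{1/8}+2\sum_{j\in O'}d_jY_j\one\{Y_j>t\}.
\]
By Proposition~\ref{prop:ui}, for any admissible $T'$ the integral of the right side against $\mu$ is at most $e_h=3LL_1h^{1/8}+2L\chi(h^{-1/8})$. This tends to zero with $h$.

By Markov's inequality, each of the following events has probability at most $1/10$:
\begin{itemize}
\item $h|T|>10L$;
\item $h|T'|>10L$;
\item $T'$ is admissible and $\int\|\hat\Lambda_T-\Lambda_{O'}\|\,d\mu>10e_h$;
\item in case (A1), $\E\|\hat\Lambda_{T'}-\Lambda_{O'}\|>10e_h$.
\end{itemize}
The samples intersect with probability at most $L\eta/h^2$. They contain a product with $d_j<\eta/N$ with probability at most $2\eta/h$. For small $\eta$, some outcome avoids all six events.

For this outcome, let $A=(O\setminus O')\cup T\cup T'$. Since $|O\setminus O'|\le2L/\eta$, we obtain a seed. By \eqref{eq:pairs}, replacing $O'$ by $Q$ changes each error by at most $B\,d(T\cup T')\le20BL\eta/h$.
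\end{proof}

We fix this seed from now on, and measure how well a set $S$ imitates $Q$ by
\[
\Delta(S)=\E\min\{1,\|\Lambda_S-\Lambda_Q\|\}.
\]
The following lemma is the core of the analysis. We write $c(S)=\sum_{j\in S}c_j$.

\begin{lemma}\label{lem:key}
Suppose \Sub\ is run with this seed and with $0\le c_j\le p_jd_j/(K\,\OPT)$. Then its output $S$ satisfies
\[
d(S)\le2L+2,\qquad \Delta(S)=o(1),\qquad c(S)\ge c(Q)-o(1).
\]
\end{lemma}

We first derive the theorems and prove the lemma last.

\subsection{Proof of Theorem~\ref{thm:main}}

(a) Let $O$ have the largest revenue among feasible sets with $d(O)\le L$. Consider the iteration with the seed above and with $K\,\OPT\le v\le2K\,\OPT$. Lemma~\ref{lem:key} applies to both $S_1$ and $S_2$. For each product $k$, define
\[
q_k=\E\Bigl[\one\{U_k>0\}\,e^{-\Lambda_Q(\theta,U_k)}\prod_{j\in A-k}\bigl(1-a_j(\theta,U_k)\bigr)\Bigr].
\]
Let $S\in\{Q,S_1,S_2\}$, let $S'\subseteq S$ omit at most one element, and let $k\notin S'$. We claim that
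\begin{equation}\label{eq:stable}
\bigl|\PP(k\mid A\cup S'\cup\{k\})-q_k\bigr|\le o(1)\,d_k .
\end{equation}
By conditional independence, the choice probability is given by the formula for $q_k$ with $e^{-\Lambda_Q}$ replaced by $\prod_{j\in S'}(1-a_j)$. For numbers in $[0,1]$ we have $|\prod_j(1-a_j)-e^{-\sum_ja_j}|\le\sum_ja_j^2$. So at every level the replacement changes this factor by at most
\[
X(\theta)=\min\Bigl\{1,\ \sum_{j\in S}a_j(\theta,0)^2+\Lambda_{S\setminus S'}(\theta,0)+\|\Lambda_S-\Lambda_Q\|\Bigr\}.
\]
By \eqref{eq:pairs} and the lemma, $\E X\le(2L+2)\eta'+\eta+\Delta(S)=o(1)$. The left side of \eqref{eq:stable} is at most $\E[a_k(\theta,0)X]\le d_k\,\omega(\E X)$, which proves the claim.

For $S\in\{Q,S_2\}$, Proposition~\ref{prop:rev}(i) gives $r(A\cup S)\le K(3L+3)\OPT$. Apply \eqref{eq:stable} to each product of $A\cup S$, and also to each $j\in S$ in the assortment $M_j$. Multiplying by prices and summing, we get
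\[
\Bigl|R(A\cup S)-\sum_{k\in A}p_kq_k-v\,c(S)\Bigr|\le o(1)\,\OPT .
\]
Since $A\cup Q=O$ and $c(S_2)\ge c(Q)-o(1)$, it follows that $R(A\cup S_2)\ge R(O)-o(1)\OPT$. The final selection loses at most $\eta\le\eta\,\OPT$. Choosing $\beta$, $h$ and $\eta$ in turn makes the total loss at most $\varepsilon\,\OPT$.

(b) Choose $t$ and then $L\ge2$ so that $2\psi(t)+e^{-(L-1)/(2t)}\le\varepsilon/2$. List an optimal assortment by decreasing price, and let $O$ be its longest prefix with $d(O)\le L$. We show that $R(O)\ge(1-\varepsilon/2)\OPT$. Part (a), applied with $\varepsilon/2$, then finishes the proof.

We may assume that $O$ is a proper prefix, so $d(O)>L-1$. By (A2) and Markov's inequality, with probability at least $1-2\psi(t)$ the products with $Y_i\ge1/t$ carry at least half of $d(O)$. On that event, $\Lambda_O(\theta,0)\ge(L-1)/(2t)$. Hence
\[
\PP(0\mid O)\le\E e^{-\Lambda_O(\theta,0)}\le\varepsilon/2 .
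\]
The lowest price $p$ in $O$ therefore satisfies $R(O)\ge(1-\varepsilon/2)p$. Proposition~\ref{prop:rev}(ii) now gives $\OPT\le R(O)/(1-\varepsilon/2)$. \qed

\subsection{Proof of Theorem~\ref{thm:rank}}

Take the ranking as the type. Assign disjoint positive intervals to the products ranked above the no-purchase option, with higher intervals for better products. Such a product has a uniform utility on its interval if it is considered. In all other cases the utility is $-1$. Utilities are then independent given the type, and $a_i(\theta,0)=\alpha_i\one\{i\text{ is ranked above no purchase}\}$.

In (a), $Y_i=1$ and Theorem~\ref{thm:main}(b) applies. In (b), $Y_i\le1/\delta$ and all feasible sets have $d(M)\le L$, so Theorem~\ref{thm:main}(a) applies with $O$ optimal.

In (c), discard the products with $d_i<\varepsilon/(2C)$. Removing products never lowers the sales of the others, so the optimum falls by at most $(\varepsilon/2)\max_ip_i$. The remaining products have $Y_i\le2L/\varepsilon$. If any of them has positive revenue, rescale money and apply Theorem~\ref{thm:main}(a) with $\varepsilon/2$. The claim follows because $\OPT\le\max_ip_i$. \qed

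\subsection{Proof of Theorem~\ref{thm:logit}}

\paragraph{The positive statements.}
Let $Z$ have law $F$ and a finite mean. Choose $z_0\in(0,1]$ with $f_0=\PP(Z\ge z_0)>0$, and put $\bar w_i=\min\{w_i,1\}$. From \eqref{eq:logit},
\[
\bar w_i(1-e^{-\tau Z_i})\le a_i(\theta,0)\le\bar w_i(1+\tau Z_i).
\]
Also $d_i=\E[w_iZ/(1+w_iZ)]$ lies between $\bar w_if_0z_0/2$ and $\bar w_i(1+\E Z)$. Therefore
\[
\frac{1-e^{-\tau Z_i}}{1+\E Z}\le Y_i\le\frac{2(1+\tau Z_i)}{f_0z_0}.
\]
The laws of the two bounds depend only on $F$. The upper bound is integrable, which gives (A1$'$) for a suitable $\psi$. If $F$ has no atom at zero, the lower bound is almost surely positive, which gives (A2). This proves (a).

For the constant factor in (b), take $L=2$. Let $O$ be the longest price-ordered prefix of an optimal assortment with $d(O)\le2$. Either $O$ is optimal, or $d(O)>1$ and its lowest price is at most $r(O)$. In both cases $\OPT\le2r(O)$, by Proposition~\ref{prop:rev}(ii) and $R(O)\le r(O)$. By part (i), some subset of $O$ earns at least $\OPT/(6K)$. As $K$ does not depend on $\varepsilon$, we can apply Theorem~\ref{thm:main}(a) with $\varepsilon=1/(12K)$.

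\paragraph{An atom at zero.}
A polynomial-time algorithm requests only polynomially many digits. In both reductions, we therefore simulate the subroutine by limiting values that instances of $\mathcal L(F)$ approximate to any desired accuracy.

Let $f=F(\{0\})\in(0,1)$ and $\kappa=\min\{f,1-f\}$. Take a cubic graph whose $N$ vertices are the products, with $m=3N/2$ edges. With probability $\kappa$, the two ends of a uniformly random edge are \emph{active}. With probability $g=1-f-2\kappa/N$, all products are active. Otherwise none is. Active products share one value of $Z$, drawn from $F$ conditioned to be positive, and the others have $Z_i=0$. Each product is active with probability $1-f$, so each $Z_i$ has law $F$.

Use equal prices and equal weights $w$. As $w\to\infty$, the normalized price tends to $1/(1-f)$ and
\[
\PP(i\mid M)\to\frac g{|M|}+\frac\kappa m\sum_{e\ni i}\frac1{|e\cap M|}.
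\]
These limits can be computed with polynomially many digits of $f$ as advice. The limiting revenue of a nonempty $M$ is proportional to $g+\kappa\,\mathrm{cov}(M)/m$, where $\mathrm{cov}(M)$ counts the edges that meet $M$.

Run a supposed PTAS for every capacity. When $C$ is the size of a minimum vertex cover, its output misses at most $2\varepsilon m/\kappa$ edges. Since $C\ge m/3$, adding one end of each missed edge gives a cover of size at most $(1+6\varepsilon/\kappa)C$. Minimum vertex cover in cubic graphs is APX-hard \citep{AK}, so $\mathrm{NP}\subseteq\mathrm{P/poly}$ would follow.

\paragraph{An infinite mean.}
We adapt the independent set reductions of \citet{AFLS} and \citet{DGZ} so that they respect the prescribed marginals. Let $z(\cdot)$ be a nonincreasing function such that $z(V)$ has law $F$ when $V$ is uniform on $(0,1)$. Put
\[
f_w(x)=\frac{wz(x)}{1+wz(x)},\qquad D(w)=\int_0^1f_w(x)\,dx .
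\]
Because the mean is infinite, $z(x)\to\infty$ as $x\to0$, and $D(w)/w\to\infty$ as $w\to0$. Also $D(w)\to0$.

Given $\zeta\in(0,1)$, start from $b_1=1/(2N)$ and $w_0=1$. Choose positive numbers $w_1,b_2,w_2,\dots,w_N,b_{N+1}$ in turn, each small enough that
\begin{gather*}
w_k\le\zeta w_{k-1},\qquad w_kz(b_1)\le\zeta,\qquad D(w_k)\le\zeta,\qquad \int_{b_k}^1f_{w_k}\le\zeta D(w_k),\\
b_{k+1}<b_k,\qquad b_{k+1}\le\zeta D(w_k),\qquad w_kz(b_{k+1})\ge1/\zeta .
\end{gather*}
The fourth condition can be met because its left side is at most $w_kz(b_k)$. Write $Z_k=z(V_k)$ and $I_k=(b_{k+1},b_k]$. At most a fraction $2\zeta$ of $d_k=D(w_k)$ comes from $V_k\notin I_k$.

Given a graph on $\{1,\dots,N\}$, couple the $V_j$ as follows. For each $k$, on an event $E_k$ of probability $|I_k|$, vertex $k$ and its lower-numbered neighbors share a uniform point of $I_k$. For each $j$, let $J_j$ be the part of $(0,b_1]$ that $V_j$ has not yet used. On a further event of probability $|J_j|$, let $V_j$ be uniform on $J_j$. All these events can be made disjoint, as their total probability is at most $Nb_1=1/2$. Wherever $V_j$ is still unspecified, make it uniform on $(b_1,1)$. Then every $V_j$ is uniform on $(0,1)$, and $V_k\in I_k$ exactly on $E_k$. Set $p_k=1/d_k$ and $C=N$.

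Let $k\in M$. Suppose first that $M$ contains no lower-numbered neighbor of $k$. On $E_k$, every other product in $M$ then has weight at most $\zeta$, so
\[
\frac{1-2\zeta}{1+N\zeta}\le p_k\PP(k\mid M)\le1 .
\]
Suppose instead that $M$ contains such a neighbor $j$. On $E_k$ the share of $k$ is at most
\[
f_{w_k}(V_k)\,\frac{1+w_kZ_k}{w_jZ_k}\le2\zeta f_{w_k}(V_k),
\]
and hence $p_k\PP(k\mid M)\le4\zeta$. In both cases $\PP(k\mid M)\le\zeta$.

For small $\zeta$, the subroutine may therefore report all probabilities as zero, and the revenue of $k$ as one or zero according to these two cases. The products with reported revenue one form an independent set. Conversely, every member of an offered independent set has reported revenue one. An algorithm as in (c) would thus approximate maximum independent set within $O(N^{1-\varepsilon})$, which is NP-hard \citep{Zuckerman}. \qed

\subsection{Proof of Lemma~\ref{lem:key}}

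Write $x=\Lambda_S$, $y=\Lambda_Q$ and $\hat y=\hat\Lambda_T$. For a set $M$ of candidates, put $\lambda(M)=\beta(2d(M)-c(M))$. Proposition~\ref{prop:rev}(i) gives $c(S)\le1+d(S)$, so
\begin{equation}\label{eq:lambda}
\lambda(S)\ge\beta(d(S)-1),\qquad \lambda(Q)\le2\beta L .
\end{equation}

\paragraph{Step 1: The increments of the potential.}
At a point $(\theta,u)$, let $\pi_n(M)$ be the probability of exactly $n$ successes in independent trials with success probabilities $a_j(\theta,u)$, $j\in M$. By conditional independence, \eqref{eq:G} reads $G(M)=\int\pi_0(M)\,d\mu$ whenever $M\cap T'=\emptyset$. Counting successes gives
\begin{equation}\label{eq:count}
\sum_{i\in M}a_i\pi_0(M-i)=\pi_1(M),\qquad \sum_{i\in M}a_i\pi_1(M-i)=2\pi_2(M).
\end{equation}
For a set $M$ of candidates, \eqref{eq:Phi} thus becomes $\Phi(M)=\int[(\hat y-1)\pi_0(M)-\pi_1(M)]\,d\mu$. Adding a candidate $j\notin M$ changes $\pi_0$ by $-a_j\pi_0$ and $\pi_1$ by $a_j(\pi_0-\pi_1)$. Hence
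\begin{equation}\label{eq:inc}
\Phi(M+j)-\Phi(M)=\int a_j\bigl[\pi_1(M)-\hat y\,\pi_0(M)\bigr]\,d\mu .
\end{equation}

\paragraph{Step 2: Summing over the moves toward $Q$.}
For any two bases $B_1,B_2$ of a matroid there is a bijection $\sigma:B_1\to B_2$, fixing $B_1\cap B_2$, such that each $B_1-i+\sigma(i)$ is a base \citep{Brualdi}. Contract $A$, pad the smaller of $S$ and $Q$ with free dummy elements, and truncate the matroid to their common size. We obtain at most $N$ pairs $(i,j)$ with the following properties. Each element of $S$ occurs once as $i$, each element of $Q$ occurs once as $j$, and $S-i+j$ is either $S$ or the result of a permitted move. Dummies have $a=d=c=0$.

Write $\pi_n=\pi_n(S)$. We have $\pi_0(S-i)\ge\pi_0$ and $\pi_1(S-i)\le\pi_1+a_i$. Applying \eqref{eq:inc} twice at $M=S-i$, which is valid also when $j=i$, gives
\begin{align*}
\Phi(S-i+j)-\Phi(S)\le{}&-\int a_i\bigl[\pi_1(S-i)-\hat y\,\pi_0(S-i)\bigr]\,d\mu\\
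&+\int a_j\bigl[\pi_1-\hat y\,\pi_0\bigr]\,d\mu+\int a_ia_j\,d\mu .
\end{align*}
No move lowers $\Gamma=\Phi+\lambda$ by more than $\eta/N$. Summing over the pairs and using \eqref{eq:pairs} and \eqref{eq:count}, we obtain
\begin{equation}\label{eq:local}
\lambda(S)+\int\Psi\,d\mu\le\lambda(Q)+\eta+L\eta',\qquad\text{where }\Psi=2\pi_2-(y+\hat y)\pi_1+y\hat y\,\pi_0 .
\end{equation}

\paragraph{Step 3: The integrand is nearly a square.}
We have $\Psi\ge-(y+\hat y)$, and $\int(y+\hat y)\,d\mu\le2BL+\rho$ by \eqref{eq:pairs} and Proposition~\ref{prop:seed}. So \eqref{eq:lambda} and \eqref{eq:local} give the preliminary bound $d(S)=O(1/\beta)$.

Put $t=1/h$ and $\bar y=\min\{y,\hat y,t\}$. Then
\[
(y-\bar y)+(\hat y-\bar y)\le|y-\hat y|+2y\one\{y>t\}.
\]
Since $\mu(y>t)\le BLh$, Proposition~\ref{prop:ui} gives $\int y\one\{y>t\}\,d\mu\le L\,\omega(BLh)$. Together with Proposition~\ref{prop:seed}, this shows
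\begin{equation}\label{eq:trunc}
\int(y+\hat y-2\bar y)\,d\mu\le\rho .
\end{equation}

Le Cam's inequality \citep{LeCam} bounds the total variation distance between a sum of independent Bernoulli variables and the Poisson law of the same mean by the sum of the squared success probabilities. Thus $|\pi_n-e^{-x}x^n/n!|\le\sum_{j\in S}a_j^2$ for every $n$. Using $y\hat y\ge\bar y^2$ and $\bar y\le t$, we get
\begin{align*}
\Psi&\ge2\pi_2-2\bar y\pi_1+\bar y^2\pi_0-(y+\hat y-2\bar y)\\
&\ge e^{-x}(x-\bar y)^2-5t^2\sum_{j\in S}a_j^2-(y+\hat y-2\bar y).
\end{align*}
The middle term has integral at most $5h^{-2}\eta'd(S)$ in absolute value. By the preliminary bound on $d(S)$, this is a bound of type $\rho$. With $J=\int e^{-x}(x-\bar y)^2\,d\mu$, inequality \eqref{eq:local} becomes
\[
\lambda(S)+J\le\lambda(Q)+\rho .
\]
Since $J\ge0$, combining this with \eqref{eq:lambda} yields
\begin{equation}\label{eq:three}
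\begin{gathered}
d(S)\le2L+1+\rho/\beta\le2L+2,\qquad J\le\beta(2L+1)+\rho=o(1),\\
c(S)\ge c(Q)-2\bigl(d(Q)-d(S)\bigr)-\rho/\beta .
\end{gathered}
\end{equation}

For any $z>0$, split the space according to whether $x>z$. The inequalities of Markov and Cauchy--Schwarz give
\[
\int\min\{1,|x-\bar y|\}\,d\mu\le\frac{B(2L+2)}z+e^{z/2}\sqrt{L_1J}.
\]
As $z$ is arbitrary, the left side is $o(1)$. By \eqref{eq:trunc},
\begin{equation}\label{eq:close}
I:=\int\min\{1,|x-y|\}\,d\mu=o(1).
\end{equation}

\paragraph{Step 4: From the probed levels to all levels.}
We show that $\Delta(S)=o(1)$ in each of the two cases.

\emph{Case \textup{(A1$'$)}.} Here $\mu$ lives on the level $u=0$. For $a,z\in[0,1]$ with $z>0$,
\[
za\le1-(1-a)^z\le za+a^2 .
\]
The first inequality is Bernoulli's. The second follows from $(1-a)^z\ge(1-a)(1+(1-z)a)$. Apply these with $a=a_j(\theta,0)$ and $z=e^{-u}$. By \eqref{eq:logit},
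\[
\|x-y\|\le|x(\theta,0)-y(\theta,0)|+\sum_{j\in S\cup Q}a_j(\theta,0)^2 .
\]
Hence $\Delta(S)\le I+(3L+2)\eta'=o(1)$.

\emph{Case \textup{(A1)}.} Given $\theta$, the measure $\mu$ puts mass one at $u=0$ and mass $\hat\Lambda_{T'}(u_1)-\hat\Lambda_{T'}(u_2)$ on $(u_1,u_2]$. Fix $\gamma\in(0,1/4)$, and consider a type with $\|\hat\Lambda_{T'}-y\|\le\gamma/2$ and $\|x-y\|>4\gamma$. Any interval on which $y$ falls by $2\gamma$ has mass at least $\gamma$. We claim that $|x-y|\ge2\gamma$ on a set of levels of mass at least $\gamma$.

Suppose that $x(u)>y(u)+4\gamma$ for some $u$. If $y(0)\le y(u)+2\gamma$, the level zero is such a set. Otherwise choose $u'<u$ with $y(u')=y(u)+2\gamma$. By monotonicity, $x-y\ge2\gamma$ on $[u',u]$. Suppose instead that $x(u)<y(u)-4\gamma$ for some $u$. Then $y(u)>4\gamma$, so there is $u'>u$ with $y(u')=y(u)-2\gamma$, and $y-x\ge2\gamma$ on $[u,u']$. This proves the claim.

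For each such type, the integral over levels in \eqref{eq:close} is therefore at least $2\gamma^2$. It follows that
\[
\Delta(S)\le4\gamma+\frac2\gamma\,\E\|\hat\Lambda_{T'}-y\|+\frac I{2\gamma^2}.
\]
Since $\gamma$ is arbitrary, Proposition~\ref{prop:seed} and \eqref{eq:close} give $\Delta(S)=o(1)$.

\paragraph{Step 5: The additive objective.}
The event $\|x-y\|>1$ has probability at most $\Delta(S)$. By Proposition~\ref{prop:ui},
\[
d(Q)-d(S)=\E\bigl[y(\theta,0)-x(\theta,0)\bigr]\le\Delta(S)+L\,\omega(\Delta(S))=o(1).
\]
The last inequality of \eqref{eq:three} now gives $c(S)\ge c(Q)-o(1)$. \qed

\section{Summary and discussion}\label{sec:end}

\citet{FJS} asked for an assortment algorithm that does not depend on the parametric form of the choice model. We have shown that a constant-size seed and single-product moves, guided by a suitable potential, give an approximation scheme whenever utilities are conditionally independent and acceptance probabilities satisfy the stated tail bounds. Within this class, arbitrary disagreement about how products are ranked is no obstacle to near-optimal decisions. For mixed logit models with a prescribed marginal law, the algorithm is an approximation scheme in every case in which one using the subroutine can exist, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

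The results have three limitations. First, the seed size given by the proof is very large, and we have not tried to optimize it. Second, the algorithm uses the sales of individual products, and we do not know whether total revenue at one fixed price vector suffices for the whole class. Third, the tail conditions do not hold uniformly over probit models with arbitrary covariance, over finite logit mixtures with arbitrary weights, or over independent utilities with an arbitrary random no-purchase utility. The schemes of \citet{DGZ} and \citet{BGPT} therefore cover some explicitly described instances that ours does not.

\end{document}
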